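# On the Invertibility of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual attention block is invertible when its attention branch is a contraction. On a non-compact domain this criterion fails for long sequences, because the Lipschitz constant of attention diverges. We show that invertibility survives, and that it is governed by the dimension of the head. For self-attention $A$ with the Gaussian potential on $\mathbb R^d$, the block $X\mapsto X+hA(X)$ has a sharp threshold at
$$h=\frac{48+32\sqrt2+o(1)}{d}.$$
For positive $h$ below the threshold, the block is invertible at every length and temperature, and it is a homeomorphism of Wasserstein space. Above it, two different sequences can have the same output. The unscaled block ($h=1$) is invertible for $d\le16$. For $d\le3$, self-attention is invertible even without a residual connection, and this is false for $d\ge23$. We give applications to multi-head and normalized dot-product attention, the bilateral filter, and infinitely-deep networks.

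## 1 Introduction

Self-attention replaces each vector of a sequence by a weighted average of all the vectors. The weights depend on the sequence itself, so it is unclear whether the averaging can be undone. In this paper we ask when the output of an attention block determines its input, and whether it does so stably for sequences of all lengths.

The question matters for several reasons. An invertible layer discards no information. Invertible layers are the components of normalizing flows. Moreover, an infinitely-deep, weight-tied attention network has a unique equilibrium for every input exactly when an associated residual block is invertible.

Vuckovic, Baratin and Tachet des Combes (2021) and Kim et al. (2021) approach these problems through regularity: $X\mapsto X+g(X)$ is invertible if $\|g\|_{Lip}<1$. Dot-product attention is not Lipschitz on $\mathbb R^d$, so both works turn to the Gaussian potential. Even then, the Lipschitz constant at length $N$ is at least $\frac12\ln(N-1)$ in every norm (Remark 9). The criterion therefore forces the attention branch to vanish as the context grows.

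We show that the directions responsible for this growth are harmless. In a suitable inner product, the Jacobian of Gaussian self-attention is bounded *from below* by a constant $-\lambda_d$ that depends only on the dimension. We prove that
$$\lambda_d=0\quad(d\le3),\qquad \lambda_d<1\quad(d\le16),\qquad \lambda_d\sim\frac{3-2\sqrt2}{16}\,d\quad(d\to\infty).$$
The block with residual weight $h>0$ is globally invertible whenever $h\lambda_d<1$. We construct colliding sequences which show that this condition is asymptotically exact, including the constant.

Section 3 fixes notation, and Section 4 represents the Jacobian in a Hilbert space. Section 5 contains the invertibility theorems and the matching counterexamples. Section 6 gives applications. The longer proofs are in the appendices.

## 2 Related Work

The contraction criterion for residual networks is due to Behrmann et al. (2019). It was applied to attention by Kim et al. (2021), who divide the attention branch by a length-dependent Lipschitz bound, and by Vuckovic et al. (2021) and Zha et al. (2021). Later regularity estimates treat bounded inputs (Castin et al., 2024) or sub-Gaussian inputs (Cole et al., 2026). To our knowledge, no earlier result gives invertibility of a bidirectional softmax block on a non-compact domain at all lengths.

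Other forms of invertibility have been studied. Reversible transformers change the architecture by splitting the state into two streams (Kitaev et al., 2020). Nikolaou et al. (2025) prove that generic language models are injective on discrete prompts. Jiang and Haghtalab (2025) study surjectivity. These results do not address injectivity of the block on continuous inputs.

Replacing contraction by monotonicity is a familiar idea for equilibrium models (Winston and Kolter, 2020). Our inner product weights each token by its softmax normalizer. Geshkovski et al. (2025) use this weighting to write attention dynamics as a gradient flow. Three classical ideas also enter the proofs: the trace–rank inequality (see Alon, 2009), the combination of positive definiteness with pointwise inequalities used for packing bounds (Cohn and Elkies, 2003), and a covering argument from kernel regression (Devroye and Krzyżak, 1989).

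## 3 Preliminaries

### 3.1 Masks

An $N\times N$ matrix $S$ is **completely positive** if $S_{ij}=s_i\cdot s_j$ for some vectors $s_i\in[0,\infty)^r$. These matrices form a closed convex cone that is stable under entrywise products. In particular, the cone contains all Gram matrices of nonnegative functions.

A **mask** is a completely positive matrix with positive diagonal. The **unmasked** case is $S_{ij}\equiv1$. Other examples are disjoint attention windows, Gaussian kernels on pixel positions, and the linear positional bias $S_{ij}=e^{-\gamma|i-j|}$, which is a Gram matrix of one-sided exponentials.

### 3.2 Attention

We use the Gaussian interaction potential $G(x,y)=\exp(-\beta|x-y|^2/2)$, where $|\cdot|$ is the Euclidean norm and $\beta>0$.

**Definition 1 (Self-attention and residual block).** For $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ and a mask $S$, let
$$W_{ij}=S_{ij}G(x_i,x_j),\qquad D_i=\sum_jW_{ij},\qquad P_{ij}=W_{ij}/D_i.$$
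**Self-attention** and the **residual block** are
$$A(X)_i=\sum_jP_{ij}x_j,\qquad F_h(X)=X+hA(X).$$

The rescaling $X\mapsto\sqrt\beta X$ conjugates these maps to the ones with $\beta=1$. We therefore set $\beta=1$, and every invertibility statement below holds at every temperature.

Following Vuckovic et al. (2021), we compare sequences of different lengths through their empirical measures. For a probability measure $\mu$, put
$$D_\mu(x)=\int G(x,y)\,\mu(dy),\qquad m_\mu(x)=\frac{\int y\,G(x,y)\,\mu(dy)}{D_\mu(x)},\qquad \mathbf F_h(\mu)=(\mathrm{id}+h\,m_\mu)_\#\mu .$$
In the unmasked case, $\mathbf F_h$ sends the empirical measure of $X$ to that of $F_h(X)$.

## 4 Modelling the Jacobian

Fix $X$ and $S$. Let $J$ be the Jacobian of $A$ at $X$, and let $v=(v_1,\dots,v_N)$ be a perturbation. We study the quadratic forms
$$Q=\sum_iD_i\,v_i\cdot(Jv)_i,\qquad E=\sum_iD_i|v_i|^2 .$$

**Definition 2 (Monotonicity defect).** The **defect** $\lambda_d\in[0,\infty]$ is the least $\lambda\ge0$ such that $Q\ge-\lambda E$ for all lengths $N$, all masks $S$, and all $X,v\in(\mathbb R^d)^N$.

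**Sums over pairs.** For an array $f=(f_{ij})$, write $[\![f]\!]=\sum_{ij}W_{ij}f_{ij}$ and $f'_{ij}=f_{ji}$. A quantity with one index is read as a function of $i$, so $g$ means $g_i$ and $g'$ means $g_j$. Since $W$ is symmetric and nonnegative, $[\![f']\!]=[\![f]\!]$ and $[\![ff']\!]\le[\![f^2]\!]$. Set
$$b_{ij}=v_i\cdot(x_j-x_i),\qquad a_i=\sum_jP_{ij}b_{ij},\qquad c_{ij}=b_{ij}-a_i,$$
$$B=[\![v\cdot v']\!],\qquad C=[\![c^2]\!]^{1/2}.$$
Note that $E=[\![\,|v|^2]\!]$ and that $\sum_jW_{ij}c_{ij}=0$ for each $i$.

**Nonnegative features.** Let $\varphi_x(\xi)=(2/\pi)^{d/4}e^{-|x-\xi|^2}$, so that $\int\varphi_x\varphi_y=G(x,y)$. The functions $\Phi_i=s_i\otimes\varphi_{x_i}$ are nonnegative elements of $\mathcal H=L^2(\{1,\dots,r\}\times\mathbb R^d)$. Write $\partial_u\Phi_i$ for the derivative with respect to $x_i$ in the direction $u$. Differentiating $G$ gives
$$\begin{aligned}
\langle\Phi_i,\Phi_j\rangle&=W_{ij},\\
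\langle\partial_u\Phi_i,\Phi_j\rangle&=W_{ij}\;u\cdot(x_j-x_i),\\
\langle\partial_u\Phi_i,\partial_{\tilde u}\Phi_j\rangle&=W_{ij}\big(u\cdot\tilde u+(u\cdot(x_j-x_i))\,(\tilde u\cdot(x_i-x_j))\big).
\end{aligned}\tag{1}$$
Thus $W$ is positive semidefinite and $0\le B\le E$. For real numbers $g_i$, define
$$w=\sum_i\partial_{v_i}\Phi_i,\qquad z_g=\sum_ig_i\Phi_i .$$
By (1),
$$\|z_g\|^2=[\![gg']\!],\qquad\langle w,z_g\rangle=[\![bg']\!],\qquad\|w-z_g\|^2=B+[\![(b-g)(b'-g')]\!].\tag{2}$$

**Proposition 3.** We have
$$Q=B+C^2+[\![cb']\!]=C^2+\|w-z_a\|^2+\langle w-z_a,z_a\rangle .$$

*Proof.* The derivative of $\ln G(x_i,x_j)$ in the direction $v$ is $b_{ij}+b_{ji}$. Hence
$$(Jv)_i=\sum_jP_{ij}\big(v_j+(x_j-A(X)_i)(b_{ij}+b_{ji})\big).$$
Since $v_i\cdot(x_j-A(X)_i)=c_{ij}$, we get $Q=B+[\![c(b+b')]\!]$. The rows of $c$ are centred, so $[\![cb]\!]=C^2$. This proves the first formula. For the second, write $b'=c'+a'$ and apply (2). ∎

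Only the last term, $\langle w-z_a,z_a\rangle$, can be negative. Controlling it is the main task.

## 5 Invertibility of Attention

**Background.** We use Hadamard's global inverse function theorem: a proper $C^1$ map $\mathbb R^n\to\mathbb R^n$ whose Jacobian is everywhere nonsingular is a diffeomorphism (see Gordon, 1972). Since $te^{-t^2/2}\le1$ and $D_i\ge S_{ii}$,
$$|A(X)_i-x_i|\le\sum_jS_{ij}/S_{ii}.\tag{3}$$
So $A$ is a bounded perturbation of the identity at each fixed length. Throughout, let
$$k=\sqrt2-1,\qquad c_*=16/k^2=48+32\sqrt2\approx93.25 .$$

### 5.1 A One-Sided Regularity Estimate

**Theorem 4.** The defect satisfies the following bounds.

(a) If $d\le3$, then $\lambda_d=0$. Moreover, $Q>0$ whenever $B>0$.

(b) If $d\le16$, then $\lambda_d<1$. For every $d$, $\lambda_d\le(d+17)/23$.

(c) For every $d$, $\ \lambda_d\le\frac1{16}\big(k\sqrt d+\sqrt{\ln d}\big)^2+12$.

*Proof.* See Appendix A. ∎

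Part (a) holds because $-a$ is the diagonal of the matrix $c$, which has rank at most $d+1$. Parts (b) and (c) rest on a bound for how far attention moves tokens. A special case of Lemma 14 reads
$$\sum_iD_i\,|A(X)_i-x_i|\le k\sqrt d\,\sum_iD_i .$$
This holds for every configuration, so we can integrate it along a motion of the tokens. The result is a Gaussian tail bound, which yields the exact constant in (c).

### 5.2 Global Invertibility: Finite Sequences

Matrices act on sequences token by token.

**Theorem 5.** Let $V\in\mathbb R^{d\times d}$ satisfy, for some $\lambda>\lambda_d$,
$$u\cdot Vu\ge\lambda|Vu|^2\qquad\text{for all }u\in\mathbb R^d.\tag{4}$$
Then $X\mapsto X+VA(X)$ is a diffeomorphism of $(\mathbb R^d)^N$ for every $N$ and every mask. In particular, $F_h$ is a diffeomorphism if $h>0$ and $h\lambda_d<1$.

*Proof.* Suppose $v+VJv=0$, and put $u=Jv$. Then
$$-\lambda_dE\le Q=-\sum_iD_i\,Vu_i\cdot u_i\le-\lambda E,$$
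so $v=0$. Condition (4) makes $I+V$ invertible, so the map is proper by (3). Hadamard's theorem applies. ∎

In low dimension, the residual connection can be removed.

**Theorem 6.** Let $d\le3$ and $N\ge1$. Unmasked self-attention is a homeomorphism of $(\mathbb R^d)^N$. With a positive definite mask, self-attention is a diffeomorphism.

*Proof.* If $W$ is positive definite, then $B>0$ for $v\ne0$, and $J$ is nonsingular by Theorem 4(a). For a positive definite mask this holds at every $X$, by the Schur product theorem. The second claim then follows from (3) and Hadamard's theorem.

Now consider the unmasked case, and let $\mu$ be the empirical measure of $X$. The derivative of $m_\mu$ at any query is the covariance matrix of a distribution that charges every token. Hence
$$(A(X)_i-A(X)_j)\cdot(x_i-x_j)>0\qquad\text{if }x_i\ne x_j .$$
So $X$ and $A(X)$ have the same pattern of repeated tokens.

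Suppose $A(X)=A(\tilde X)$ with $X\ne\tilde X$. Merge the repeated tokens, and record their multiplicities $n_i$ in the mask $S_{ij}=n_in_j$. The Gaussian kernel is positive definite on distinct points, so $J$ is now nonsingular at both $X$ and $\tilde X$. By the implicit function theorem, for small $\varepsilon>0$ the map $A+\varepsilon\,\mathrm{id}$ takes the value $A(X)$ near both points. But this map is $\varepsilon F_{1/\varepsilon}$, which is injective by Theorem 5. This contradiction proves injectivity.

Surjectivity follows from (3) and Brouwer's theorem. The inverse is continuous by invariance of domain. ∎

### 5.3 Global Invertibility: Wasserstein Space

The inverse is also stable uniformly in the length. Let $\mathcal P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment, equipped with the 2-Wasserstein distance $\mathbb W_2$.

**Theorem 7.** If $h>0$ and $h\lambda_d<1$, then $\mathbf F_h$ is a homeomorphism of $\mathcal P_2$. If $\mathbf F_h(\mu)$ and $\mathbf F_h(\nu)$ have second moments at most $T$, then
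$$\mathbb W_2(\mu,\nu)\le K(d,h,T)\;\mathbb W_2\big(\mathbf F_h(\mu),\mathbf F_h(\nu)\big)^{1/(d+4)} .$$

*Proof.* See Appendix B. ∎

The two inputs may have different lengths, and neither length enters the bound.

### 5.4 Optimality of the Estimates

**Theorem 8.** In each of the following cases, the unmasked map fails to be injective at some finite length $N$.

(a) The map $A$, for $d\ge23$.

(b) The map $F_h$, for $d\ge50$ and $h\ge105/(d-49)$. This includes $F_1$ for $d\ge154$.

(c) The map $F_h$, for $h\ge(c_*+\varepsilon)/d$, where $\varepsilon>0$ and $d\ge d_0(\varepsilon)$.

(d) The map $F_{-h}$, for every $d$ and every $h>0$. Here any $N>1+e^{2/h}$ works.

*Proof.* See Appendix C. ∎

**Remark 9.** The proof of (d) exhibits an eigenvalue of $J$ that is at least $\frac12\ln(N-1)$. So no fixed $h\ne0$ satisfies $\|hA\|_{Lip}<1$ at all lengths, in any norm. This growth agrees with the $O(\ln N)$ bound of Kim et al. (2021). The example also applies to $\mathbb W_1$, so the $\sqrt{\ln N}$ rate stated by Vuckovic et al. (2021) is too small for large $N$. We use neither bound.

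Theorems 4(c), 5, 7 and 8(c) combine to give the main result.

**Corollary 10 (Sharp threshold).** Let $\varepsilon>0$, and let $d$ be sufficiently large.

- If $0<h\le(c_*-\varepsilon)/d$, then $F_h$ is a diffeomorphism for every length, temperature and mask, and $\mathbf F_h$ is a homeomorphism of $\mathcal P_2$.
- If $h\ge(c_*+\varepsilon)/d$, then at every temperature the unmasked block sends two different sequences to the same output.

In particular, $\lambda_d\sim d/c_*$.

## 6 Applications of Invertibility

### 6.1 Multi-Head and Dot-Product Attention

The dimension that matters is that of a single head. Let tokens lie in $\mathbb R^n$. For each head $l$, take matrices $U_l\in\mathbb R^{d\times n}$ and $V_l\in\mathbb R^{n\times d}$, and an attention map $A_l$ with its own mask and temperature.

**Proposition 11.** Suppose that $U_lV_m=0$ for $l\ne m$ and that each $U_lV_l$ satisfies (4). Then
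$$Z\mapsto Z+\sum_lV_lA_l(U_lZ)$$
is a diffeomorphism of $(\mathbb R^n)^N$ for every $N$.

*Proof.* If the output is $Y$, then $X_l=U_lZ$ solves $X_l+U_lV_lA_l(X_l)=U_lY$. Theorem 5 determines $X_l$ as a smooth function of $Y$, and then $Z=Y-\sum_lV_lA_l(X_l)$. Conversely, this $Z$ satisfies $U_lZ=X_l$, so it is a preimage of $Y$. ∎

For example, split $\mathbb R^n$ into orthogonal heads of dimension at most 16 and take $V_l=U_l^\top$. The block is then invertible at any width, with no scaling of the attention branch.

Our estimate also covers dot-product attention after RMS normalization, $\mathrm n(z)=\sqrt d\,z/|z|$.

**Proposition 12.** For every $N$, every mask and all $\beta,h>0$, the block
$$z_i\mapsto z_i+h\,\frac{\sum_jS_{ij}\,e^{\beta\,\mathrm n(z_i)\cdot\mathrm n(z_j)}\,\mathrm n(z_j)}{\sum_jS_{ij}\,e^{\beta\,\mathrm n(z_i)\cdot\mathrm n(z_j)}}$$
is injective on the set of sequences with $|z_i|>h\lambda_d\sqrt d$ for all $i$.

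*Proof.* Given two such sequences, choose $t>h\lambda_d$ so that all their tokens have norm greater than $t\sqrt d$. Choose a smooth function $\rho$ that is linear near $0$, satisfies $\rho(0)=0$ and $0\le\rho'\le1/t$, and equals $\sqrt d$ at the norms of these tokens. The map $\tilde{\mathrm n}(z)=\rho(|z|)z/|z|$ has a symmetric derivative with eigenvalues in $[0,1/t]$.

On a sphere, Gaussian and dot-product attention coincide. So the block agrees with $Z\mapsto Z+hA(\tilde{\mathrm n}(Z))$ on our two sequences. Let $u$ be in the kernel of the Jacobian of this map, and put $v_i=D\tilde{\mathrm n}(z_i)u_i$. Then $v_i\cdot u_i\ge t|v_i|^2$, and
$$0=\sum_iD_i\,v_i\cdot(u+hJv)_i\ge(t-h\lambda_d)E .$$
Hence $v=0$ and $u=0$. The map is a bounded perturbation of the identity, so it is injective by Hadamard's theorem. ∎

### 6.2 Mean Shift and the Bilateral Filter

Unmasked Gaussian self-attention is one step of blurring mean shift (Cheng, 1995). By Theorem 6, a point cloud in $\mathbb R^3$ is determined by its image after any given number of steps, however strongly it has clustered.

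The bilateral filter (Tomasi and Manduchi, 1998) is Gaussian self-attention on pixel values, with a Gaussian mask on pixel positions. When untruncated, this mask is positive definite. Theorem 6 therefore shows that *the bilateral filter is a diffeomorphism on real-valued greyscale and three-channel images, for all spatial and range bandwidths*. Tao et al. (2017) observed that such filters can be approximately reversed in practice.

### 6.3 Infinitely-Deep Attention Models

Deep equilibrium models (Bai et al., 2019) define representations as fixed points. For self-attention with input injection, the form considered by Vuckovic et al. (2021) is
$$H=V\,A(H+X).\tag{5}$$

**Proposition 13.** If $-V$ satisfies (4), then (5) has exactly one solution for every input of every length, and the solution is smooth in $X$. If $V=hI$ with $h>0$ and attention is unmasked, then for every $N>1+e^{2/h}$ some input has several solutions.

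*Proof.* With $Z=H+X$, equation (5) becomes $Z-VA(Z)=X$. Apply Theorems 5 and 8(d). ∎

The sign of the value map is thus decisive, although Lipschitz constants cannot detect it. For $d\le3$, repulsive attention ($V=-hI$) has a unique equilibrium at every gain $h$. Attractive attention loses uniqueness at every gain once the context is long enough.

## 7 Conclusion

We have shown that Gaussian self-attention satisfies a one-sided estimate that is independent of length and temperature. This gives global invertibility beyond the contractive regime, and it determines the invertibility threshold of the residual block asymptotically.

Some questions remain open. The first dimension in which $A$ fails to be injective lies between 4 and 23, and for $F_1$ it lies between 17 and 154. We have not located either exactly. Our proofs also use the symmetry of the potential, so they do not cover untied queries and keys.

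## Appendix A. Proofs From Section 5.1

In the four lemmas below, $S$ is any completely positive matrix, possibly with zeros on the diagonal. The $a_i$ are *arbitrary* real numbers, and we still write $c=b-a$ and $C=[\![c^2]\!]^{1/2}$. Identities (1) and (2) remain valid. For $p\in[0,1]$, put
$$E_p=p^2B+\tfrac12(1-p)^2(E-B).$$
Since $(1-k)^2=2k^2$, we have $E_k=k^2E$.

**Lemma 14.** If all $g_i\ge0$, then
$$p\,[\![bg']\!]+(1-p)\,[\![b\sqrt{gg'}\,]\!]\le\|z_g\|\sqrt{dE_p}.$$

*Proof.* Let $R=[\![\,gg'|x-x'|^2]\!]$. In $\mathcal H^d$, consider the vectors $\sum_iv_i\Phi_i$ and $\sum_jg_j\nabla_{x_j}\Phi_j$. By (1), their squared norms are $B$ and $d\|z_g\|^2-R$, and their inner product is $-[\![bg']\!]$. Therefore
$$[\![bg']\!]\le\sqrt B\,\sqrt{d\|z_g\|^2-R}.$$
Next, $b+b'\le|x-x'|\,|v-v'|$ and $[\![\,|v-v'|^2]\!]=2(E-B)$. Therefore
$$[\![b\sqrt{gg'}\,]\!]=\tfrac12[\![(b+b')\sqrt{gg'}\,]\!]\le\sqrt{(E-B)/2}\,\sqrt R .$$
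Add the two bounds with weights $p$ and $1-p$, and apply Cauchy–Schwarz in $\mathbb R^2$. ∎

**Lemma 15.** If all $a_i\ge0$, then
$$\|z_a\|\le\sqrt{C^2+pB}+\sqrt{dE_p}.$$
For arbitrary signs, $\|z_a\|\le\|z_{|a|}\|\le C+2\sqrt{dE}$.

*Proof.* Let $a\ge0$ and $\zeta=\|z_a\|$. By (2), $\|w-z_a\|^2=B+[\![cc']\!]\le B+C^2$. Hence
$$[\![ba']\!]=\zeta^2+\langle w-z_a,z_a\rangle\ge\zeta^2-\zeta\sqrt{B+C^2}.$$
Also,
$$[\![b\sqrt{aa'}\,]\!]=[\![\tfrac12(a+a')\sqrt{aa'}\,]\!]+[\![c\sqrt{aa'}\,]\!]\ge\zeta^2-\zeta C .$$
Lemma 14 with $g=a$ gives
$$\zeta\le p\sqrt{B+C^2}+(1-p)C+\sqrt{dE_p}.$$
Concavity of the square root proves the first claim.

For the second, $\|z_a\|\le\|z_{|a|}\|$ because $W$ is nonnegative. Replace $(v_i,a_i)$ by $(-v_i,-a_i)$ wherever $a_i<0$. This preserves $C$ and $E$, and the new value of $B$ is still at most $E$. The first claim with $p=k$ gives $\|z_{|a|}\|\le C+\sqrt E+k\sqrt{dE}$. ∎

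**Lemma 16.** Let $\omega_i$ be unit vectors, and let $\xi_{ij}=\omega_i\cdot(x_j-x_i)$. For all $f_i,g_i\ge0$ and $s\in\mathbb R$,
$$[\![fg'e^{s\xi}]\!]\le e^{k\sqrt d\,|s|+s^2/2}\,\|z_f\|\,\|z_g\| .$$
Consequently, for $u\ge1$, $M=k\sqrt d+u$ and $m\in\{1,2\}$,
$$[\![fg'(|\xi|-M)_+^m]\!]\le2e^{-u^2/2}\,\|z_f\|\,\|z_g\| .\tag{6}$$

*Proof.* Replacing $\omega$ by $-\omega$ if needed, assume $s\ge0$. Let $z_f(s)$ be the vector $z_f$ formed at the positions $x_i+s\omega_i$. Its squared norm has derivative $2[\![ff'\xi]\!]$, where both the weights and $\xi$ are evaluated at the moved positions.

Apply Lemma 14 at those positions, with the matrix $(S_{ij}f_if_j)$, $v=\omega$, $g\equiv1$ and $p=k$. It gives
$$\frac{d}{ds}\|z_f(s)\|^2\le2k\sqrt d\,\|z_f(s)\|^2 .$$
Thus $\|z_f(s)\|\le e^{k\sqrt d\,s}\|z_f\|$. At the original positions,
$$[\![fg'e^{s\xi-s^2/2}]\!]=\langle z_f(s),z_g\rangle,$$
and the first claim follows by Cauchy–Schwarz. For (6), use
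$$(|\xi|-M)_+^m\le e^{-uM}(e^{u\xi}+e^{-u\xi})$$
and the first claim with $s=\pm u$. ∎

**Lemma 17.** Let $\sigma^2=[\![(c+c')^2/4]\!]$. Then $\|z_a\|^2\le(d+1)\sigma^2$.

*Proof.* Let $T$ be a real square matrix, and let $\Pi$ be the orthogonal projection onto its range. Since $\operatorname{tr}T=\operatorname{tr}(\Pi T)$ and $\Pi$ is symmetric, Cauchy–Schwarz gives
$$(\operatorname{tr}T)^2\le\operatorname{rank}(T)\,\big\|\tfrac12(T+T^\top)\big\|_F^2 .$$
The matrix $c_{ij}=v_i\cdot x_j-(v_i\cdot x_i+a_i)$ has rank at most $d+1$, and its diagonal is $-a$. At each point of $\{1,\dots,r\}\times\mathbb R^d$, apply the inequality to $T_{ij}=\sqrt{\Phi_i\Phi_j}\,c_{ij}$. We obtain
$$\Big(\sum_ia_i\Phi_i\Big)^2\le(d+1)\sum_{ij}\Phi_i\Phi_j\Big(\frac{c_{ij}+c_{ji}}2\Big)^2 .$$
Integrating proves the lemma. ∎

**Proof of Theorem 4.** We return to $a_i=\sum_jP_{ij}b_{ij}$. Write $\eta=\|w-z_a\|$ and $\zeta=\|z_a\|$. Proposition 3 and (2) give
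$$Q\ge C^2+\eta^2-\eta\zeta,\qquad\eta^2=B+[\![cc']\!].\tag{7}$$

*(a)* Let $\alpha^2=[\![(c-c')^2/4]\!]$. Then $C^2=\sigma^2+\alpha^2$ and $\eta^2=B+\sigma^2-\alpha^2$. For $d\le3$, Lemma 17 gives $\zeta\le2\sigma$, so
$$Q\ge(\eta-\sigma)^2+\alpha^2\ge0 .$$
If $Q=0$, then $\alpha=0$ and $\eta=\sigma$, which forces $B=0$.

*(b)* Since $C^2\ge\eta^2-B$, (7) yields
$$Q\ge\tfrac12C^2-\tfrac12B+\tfrac32\eta^2-\eta\zeta\ \ge\ [\![\tfrac12c^2-\tfrac12v\cdot v'-\tfrac16aa']\!].\tag{8}$$
Divide the tokens into the classes $\{a_i\ge0\}$ and $\{a_i<0\}$. Write $E=E^{=}+E^{\ne}$ for the contributions of pairs within a class and across classes. Pairs across classes have $aa'\le0$, so they contribute at least $-\frac12E^{\ne}$ to (8).

The restriction of $S$ to pairs within a class is completely positive. On these pairs, negating $(v_i,a_i)$ throughout the second class changes no term of (8). We may therefore apply the first part of Lemma 15. With all quantities computed for the restricted matrix,
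$$\|z_a\|^2\le3(C^2+pB)+\tfrac32dE_p .$$
So these pairs contribute at least $-\frac{1+p}2B-\frac d4E_p$, where now $0\le B\le E^{=}$. Adding the two contributions gives
$$\lambda_d\le\max\Big\{\frac{dp^2}4+\frac{1+p}2,\ \frac{d(1-p)^2}8\Big\}\qquad\text{for every }p\in[0,1].$$
For $d\le16$ and $p=0.294$, the two entries are less than $0.993$ and $0.997$. For $p=k$, the maximum is $k^2d/4+1/\sqrt2\le(d+17)/23$.

*(c)* We may assume $d\ge4$ and $Q<0$. By (7), $Q\ge C^2-\zeta^2/4$, so $2C<\zeta$. Lemma 15 then gives $C<2\sqrt{dE}$, and hence
$$\|z_{|a|}\|\le4\sqrt{dE}.\tag{9}$$

Let $u=\sqrt{\ln d}$ and $M=k\sqrt d+u$. Write $v_i=n_i\omega_i$ with $n_i=|v_i|$ and $|\omega_i|=1$. Then $b=n\xi$ and $\|z_n\|^2\le E$. Let $\hat b_{ij}$ be $b_{ij}$ clipped to $[-Mn_i,Mn_i]$, and put $e=b-\hat b$, so that $|e|=n(|\xi|-M)_+$.

In each row, $c$ is the centred version of $b$, and $\hat b$ is a nondecreasing function of $b$. Their covariance is nonnegative, so $[\![c\hat b]\!]\ge0$. Consequently,
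$$C^2+\frac{M^2}{16}E\ \ge\ [\![(c-\hat b/4)^2]\!]\ \ge\ [\![(c-\hat b/4)(c'-\hat b'/4)]\!].\tag{10}$$
Put $t=c-b/4=\frac34b-a$. The right side of (10) equals $[\![tt']\!]+\frac12[\![et']\!]+\frac1{16}[\![ee']\!]$. Furthermore, by (2),
$$[\![tt']\!]+[\![cb']\!]=[\![(c+b/4)(c'+b'/4)]\!]=\big\|\tfrac54w-z_a\big\|^2-\tfrac{25}{16}B .$$
Substituting into $Q=B+C^2+[\![cb']\!]$, we obtain
$$Q\ge-\frac{M^2}{16}E-\frac9{16}B+\tfrac12[\![et']\!]+\tfrac1{16}[\![ee']\!].\tag{11}$$

It remains to bound the last two terms. Since $|t|\le Mn+|a|+|e|$, their sum has absolute value at most
$$[\![\,|e|(Mn'+|a'|)]\!]+[\![\,|ee'|\,]\!].$$
Here $2e^{-u^2/2}=2/\sqrt d$. By (6) and (9),
$$[\![\,|e|(Mn'+|a'|)]\!]\le\frac2{\sqrt d}(M+4\sqrt d)E,\qquad[\![\,|ee'|\,]\!]\le[\![nn'(|\xi|-M)_+^2]\!]\le\frac2{\sqrt d}E .$$
For $d\ge4$ we have $(u+1)/\sqrt d<1.1$, so these errors total less than $11.1E$. Since $B\le E$, (11) gives $Q\ge-(M^2/16+12)E$. ∎

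## Appendix B. Proofs From Section 5.3

Write $u_\mu(x)=m_\mu(x)-x$.

**Lemma 18.** For every probability measure $\mu$ and every $R\ge1$,
$$\int_{|x|\le R}\frac{d\mu}{D_\mu}\le K_dR^d,\qquad\int e^{|u_\mu|^2/4}\,d\mu\le K_d .$$

*Proof.* Tile $\mathbb R^d$ by cubes of diameter 1. On a cube $\Omega$ we have $D_\mu\ge e^{-1/2}\mu(\Omega)$, so $\int_\Omega d\mu/D_\mu\le e^{1/2}$. Counting cubes gives the first bound.

By Jensen's inequality,
$$e^{|u_\mu(x)|^2/4}\le D_\mu(x)^{-1}\int e^{-|x-y|^2/4}\mu(dy).$$
After integration in $x$, the right side is at most $e^{1/2}\sup_y\sum_\Omega\sup_{x\in\Omega}e^{-|x-y|^2/4}$, which is finite. ∎

**Proof of Theorem 7.** Below, $K$ denotes constants depending only on $d,h,T$.

*Continuity.* By Lemma 18, $\mathbf F_h$ maps $\mathcal P_2$ to itself. If $\mu_n\to\mu$ in $\mathcal P_2$, then $m_{\mu_n}\to m_\mu$ locally uniformly. Choose random variables $Z_n\sim\mu_n$ and $Z\sim\mu$ with $Z_n\to Z$ in $L^2$. Then $u_{\mu_n}(Z_n)\to u_\mu(Z)$ in probability, and hence in $L^2$ by Lemma 18. So $\mathbf F_h$ is continuous.

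*The estimate for empirical measures.* By repeating tokens, represent $\mu$ and $\nu$ by sequences $X^0$ and $X^1$ of a common length. Permute $X^1$ so that the outputs $Y^0$ and $Y^1$ are optimally matched. Let $\mathbb E$ denote the average over tokens, and let $\Delta$ denote the difference between the two sequences. Put
$$\delta=(\mathbb E|\Delta y|^2)^{1/2}=\mathbb W_2(\mathbf F_h(\mu),\mathbf F_h(\nu)).$$
Since $y=(1+h)x+hu$, Lemma 18 bounds the second moments of $\mu$ and $\nu$ by $K$. We may thus assume $\delta\le1$. We may also assume $\delta>0$, by Theorem 5.

Consider the path $X^s=F_h^{-1}((1-s)Y^0+sY^1)$, with empirical measure $\mu_s$ and velocity $v$. It satisfies $v+hJv=\Delta y$. Pairing with $v$ in the weighted inner product, and using $D_{\mu_s}\le1$, gives
$$\big(\mathbb E\,D_{\mu_s}(x^s)|v|^2\big)^{1/2}\le\frac{\delta}{1-h\lambda_d}.$$
If a token starts in the ball of radius $R$, then $\min(|\Delta x|,1)$ is at most the length of the part of its path inside the ball of radius $R+1$. Markov's inequality, Cauchy–Schwarz and Lemma 18 give
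$$\varepsilon:=\mathbb E\min(|\Delta x|,1)\le\frac K{R^2}+\int_0^1\mathbb E\big[|v|\,\mathbf 1_{|x^s|\le R+1}\big]ds\le\frac K{R^2}+KR^{d/2}\delta .$$
Taking $R=\delta^{-2/(d+4)}$ yields $\varepsilon\le K\delta^{4/(d+4)}$. Finally, $|\Delta x|\le|\Delta y|+|\Delta u|$ and $\mathbb E|\Delta u|^4\le K$. Therefore
$$\mathbb E|\Delta x|^2\le\varepsilon+2\delta^2+2\,\mathbb E\big[|\Delta u|^2\mathbf 1_{|\Delta x|>1}\big]\le\varepsilon+2\delta^2+K\sqrt\varepsilon\le K\delta^{2/(d+4)} .$$

*General measures.* Empirical measures are dense in $\mathcal P_2$, so the estimate extends by continuity. In particular, $\mathbf F_h$ is injective. Given a target in $\mathcal P_2$, approximate it by empirical measures. These have preimages by Theorem 5, and the preimages form a Cauchy sequence by the estimate. Their limit is mapped to the target. The estimate also shows that the inverse is continuous. ∎

## Appendix C. Proofs From Section 5.4

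**Proof of Theorem 8(a) and (b).** Take the $2^d$ vertices of $\{-\rho,\rho\}^d$ together with $M$ copies of the origin, and put $s=\rho^2$. A vertex gives the cube the total attention weight
$$q=\frac{(1+e^{-2s})^d}{(1+e^{-2s})^d+Me^{-ds/2}} .$$
Attention fixes the origin and replaces $\rho$ by $\psi(\rho)=\rho\,q\tanh s$. Differentiating,
$$\psi'(\rho)=q\Big(\tanh s+2s\operatorname{sech}^2s-(1-q)\,d\cdot2s\tanh s\,\big(\tfrac12-\tanh s\big)\Big).$$
The functions $\psi(\rho)$ and $\rho+h\psi(\rho)$ vanish at $0$ and are positive for $\rho>0$. Each therefore fails to be injective if its derivative is negative somewhere.

At $s=1/4$, the bracket is less than $0.715-0.0312(1-q)d$. This is negative for $d\ge23$ and large $M$, which proves (a).

At $s=1/3$, the bracket is less than $0.92-0.0382(1-q)d$. Choosing $M=\lceil(1+e^{-2/3})^de^{d/6}\rceil$ gives $|q-\frac12|\le1.5^{-d}$. For $d\ge50$, it follows that $\psi'<(49-d)/105$, which proves (b). ∎

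**Proof of Theorem 8(d).** On a line, place $M=N-1$ tokens at one point and one token at distance $t$ from it. After attention, their distance is
$$\psi(t)=t\Big(\frac1{1+Me^{-t^2/2}}-\frac1{1+Me^{t^2/2}}\Big).$$
We have $\psi'(0)=0$. At $t^2=2\ln M$ we have $\psi'(t)\ge t^2/4=\frac12\ln M>1/h$. So $t-h\psi(t)$ takes the same value at two different distances.

Translating the input by $x$ translates the output of $F_{-h}$ by $(1-h)x$. If $h\ne1$, a translation makes the two outputs equal. If $h=1$, translations already violate injectivity.

These two-cluster configurations form an invariant plane, on which $J$ has eigenvalues $1$ and $\psi'(t)$. This justifies Remark 9. ∎

**Proof of Theorem 8(c).** Part (b) covers $hd\ge106$ for large $d$. By compactness, it suffices to treat a sequence with $d\to\infty$ and $hd\to\kappa\in(c_*,\infty)$. We construct an output $Y$ on two concentric spheres and find two preimages of it. All error terms below are uniform over tokens.

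*Step 1: the spheres.* For $s>0$, let $L(s)\in(0,1)$ solve $L=s(1-L^2)$. This function is increasing, and $L(1/2)=k$. Put $\tau=(1-k)/2$ and $\theta_0=k-\tau\in(0,k)$. Choose $\varrho\in(0,1)$ with $\varrho L(\varrho/2)=\theta_0$. Let $\varrho_1=1$ and $\varrho_2=\varrho$, and let $\Sigma_\alpha$ be the centred sphere of radius $\varrho_\alpha\sqrt{d/2}$.

For $y\in\Sigma_\alpha$, tilt the uniform probability measure on $\Sigma_\gamma$ by $G(y,\cdot)$. Call the resulting probability measure $\pi_{y,\gamma}$, and call its normalizer $D_{\alpha\gamma}=D_{\gamma\alpha}$. Under $\pi_{y,\gamma}$, the cosine of the angle to $y$ has density proportional to
$$e^{dst}(1-t^2)^{(d-3)/2},\qquad s=\varrho_\alpha\varrho_\gamma/2 .$$
By Laplace's method, this cosine concentrates at $L(s)$. The component orthogonal to $y$ is isotropic in $d-1$ dimensions. Hence
$$\sup_{|\omega|=1}\int\big(\omega\cdot(\tilde y-\theta_{\alpha\gamma}y)\big)^2\,\pi_{y,\gamma}(d\tilde y)=o(d),\qquad\theta_{\alpha\gamma}=\frac{\varrho_\gamma}{\varrho_\alpha}L\Big(\frac{\varrho_\alpha\varrho_\gamma}2\Big).\tag{12}$$
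In particular, $\theta_{11}=k$ and $\theta_{12}=\theta_0$. Laplace's method also gives
$$\frac1d\ln\frac{D_{11}D_{22}}{D_{12}^2}\to\Lambda(\tfrac12)+\Lambda(\tfrac{\varrho^2}2)-2\Lambda(\tfrac\varrho2),\qquad\Lambda(s)=\max_t\big\{st+\tfrac12\ln(1-t^2)\big\}.$$
Since $\Lambda'=L$, the function $x\mapsto\Lambda(e^x)$ is strictly convex. The limit is therefore positive, and $D_{12}^2/(D_{11}D_{22})\to0$.

*Step 2: the output.* For each $d$, replace the two uniform measures by empirical measures. Take them so close to uniform that (12) persists and the normalizers change by factors $1+o(1)$. This is possible uniformly in $y$ and $\omega$, since the integrands are equicontinuous for fixed $d$.

Repeat the points to obtain groups of sizes $N_1$ and $N_2$ such that
$$\ln\frac{N_1D_{11}}{N_2D_{12}}\to\ell,$$
where $\ell\in\mathbb R$ will be chosen below. Then $N_1D_{12}/(N_2D_{22})\to0$. Let $Y$ be the resulting sequence.

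*Step 3: candidate inputs.* Consider
$$x_i=y_i-h(\theta_iy_i+e_i),\qquad|e_i|\le\varepsilon_d\sqrt d,\qquad\varepsilon_d\le1 .$$
In group 1, set $\theta_i=\theta_0+\tau q_i$ with $q_i\in[0,1]$. In group 2, set $\theta_i=\theta_{22}$. Then
$$\ln\frac{G(x_i,x_j)}{G(y_i,y_j)}=h\,(y_i-y_j)\cdot(\theta_iy_i-\theta_jy_j)+O(\varepsilon_d+1/d)=O(1).\tag{13}$$
So the attention distribution of token $i$, conditioned on group $\gamma$, has bounded density with respect to $\pi_{y_i,\gamma}$. By (12) and Cauchy–Schwarz, its mean is $\theta_{\alpha\gamma}y_i+o(\sqrt d)$, where $\alpha$ is the group of $i$. Tokens of group 2 give weight $o(1)$ to group 1.

Let $\tilde q_i$ be the weight that token $i$ gives to group 1. We have shown that
$$A(X)_i=\begin{cases}(\theta_0+\tau\tilde q_i)\,y_i+\tilde e_i&\text{in group 1},\\ \theta_{22}\,y_i+\tilde e_i&\text{in group 2},\end{cases}\qquad|\tilde e_i|=o(\sqrt d).$$
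The last bound holds uniformly even for $\varepsilon_d=1$. We can therefore fix $\varepsilon_d\to0$ so that $|\tilde e_i|\le\varepsilon_d\sqrt d$ always holds. Any fixed point of the continuous map $(q,e)\mapsto(\tilde q,\tilde e)$ gives $F_h(X)=Y$.

*Step 4: the feedback.* Let $i$ be in group 1. By (12), $y_i\cdot y_j=\theta_{1\gamma}d/2+o(d)$ in probability under $\pi_{y_i,\gamma}$. Recall that $1-k=2\tau$ and $1-\theta_0=3\tau$. Up to a bounded error tending to zero in probability, (13) equals

- $\kappa\tau(\theta_i+\theta_j)$ for $j$ in group 1;
- $\frac32\kappa\tau\theta_i$ plus a constant for $j$ in group 2.

Put $g=\kappa\tau^2/2=\kappa k^2/4$. The assumption $\kappa>c_*$ says exactly that $g>4$. The difference of the two expressions above is $g(2q_j-q_i)$ plus a constant. For a suitable choice of $\ell$, we obtain
$$g\big(2\min_jq_j-q_i-\tfrac12\big)-o(1)\ \le\ \ln\frac{\tilde q_i}{1-\tilde q_i}\ \le\ g\big(2\max_jq_j-q_i-\tfrac12\big)+o(1).\tag{14}$$

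*Step 5: two fixed points.* Let $f(q)=1/(1+e^{-g(q-1/2)})$. Since $f'(1/2)=g/4>1$, there is $t\in(0,1/2)$ such that both intervals
$$[q_-,q_+]=[0,\tfrac12-t]\qquad\text{and}\qquad[q_-,q_+]=[\tfrac12+t,1]$$
satisfy $f(q_-)>q_-$ and $f(q_+)<q_+$.

Fix either interval. Restrict every $q_i$ to it, and clip every $\tilde q_i$ to it. Brouwer's theorem gives a fixed point of the clipped map. If $\tilde q_i>q_+$ at this point, then $q_i=q_+$, and (14) gives $\tilde q_i\le f(q_+)+o(1)<q_+$, a contradiction. The case $\tilde q_i<q_-$ is excluded in the same way. So no clipping occurs, and the fixed point is a preimage of $Y$.

For the first interval, every token of group 1 gives its own group weight less than $1/2$. For the second, it gives weight greater than $1/2$. The two preimages are therefore different. ∎
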